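# Uniformly Consistent Cross-Validation for Arbitrary Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the out-of-sample error of a fitted model can be estimated when every label has been used for fitting and nothing is assumed about the learning rule. We show that it can, provided the labels are noisy and a slowly growing number of unlabeled features is available. Our estimator, chained cross-validation, treats the rule as a black box and requires no stability, smoothness or symmetry. In Gaussian linear regression and in noisy classification, with $n$ labeled and $m$ unlabeled points in any dimension, it is uniformly consistent over $M$ arbitrary rules whenever $\log(2M)=o(\min\{m,\sqrt n\})$. It therefore tunes them optimally. In Gaussian regression under proportional asymptotics, we prove that this condition is also necessary, for any method. In the same model without unlabeled data, every bounded linear rule has a consistent error estimator if and only if the feature covariance is known up to a vanishing error in operator norm.

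## 1 INTRODUCTION

Assessing or tuning a predictive model calls for an estimate of its error on new data. A held-out sample gives such an estimate, but for a model fitted to fewer observations. The model that is put to use is usually fitted to all of them, and its error must be inferred indirectly.

For ridge regression in high dimensions, Patil et al. (2021) showed that generalized and leave-one-out cross-validation (GCV and LOOCV) do this uniformly along the regularization path, and hence tune it optimally. Their proof replaces a functional of the unknown covariance $\Sigma$ and the sample covariance $\widehat\Sigma$ by a functional of $\widehat\Sigma$ alone. They suggested that many more out-of-sample quantities should have such data-only equivalents. Later work has confirmed this for one family of methods after another. We ask how far it extends: which learning rules admit a consistent estimator of their prediction error?

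Ordinary cross-validation does not settle the question. Let the labels be $\pm1$, independent of the features, with $\mathbb P(y=1)=3/4$, and let the rule predict the product of its training labels. Its misclassification rate is $1/4$ or $3/4$, while LOOCV reports $0$ or $1$. For a general rule, the errors of refitted models need not resemble the error of the original fit.

We use refits differently. We repeatedly remove a few observations and replace them by unlabeled features carrying artificial labels. When the real labels are noisy, this barely changes the distribution of the data set, so the successive data sets form a nearly stationary chain. Going backward along the chain, we combine the refits into one predictor. That predictor can then stand in for the missing test labels when we evaluate the original fit. We call the method *chained cross-validation* (CCV). Our contributions are as follows.

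**1. Consistency for every rule.** We prove a finite-sample error bound for CCV that holds for all learning rules and does not involve the dimension or the feature distribution. The noise condition is weak, but it cannot be dropped.

**2. Uniform convergence and optimal tuning.** The bound is uniform over $M$ rules and depends on $M$ only through $\log M$. Minimizing CCV therefore asymptotically matches an oracle that knows the errors of all $M$ full-sample fits.

**3. Exact threshold.** In proportional Gaussian regression, every collection of $M\ge2$ bounded linear rules can be tuned optimally if and only if $\log M=o(\min\{m,\sqrt n\})$.

**4. Limits of data-only equivalents.** If $\Sigma$ is unknown, however well conditioned, there is a bounded vector $\widehat\beta=\widehat\beta(\widehat\Sigma)$ for which $\widehat\beta^T\Sigma\widehat\beta$ has no uniformly consistent estimator. Knowledge of $\Sigma$ up to $o(1)$ in operator norm is exactly what rules this out.

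## 2 RELATED WORK

**Error Estimation for Specific Methods.** Consistent estimators are known for convex penalized regression (Rad and Maleki, 2020; Bellec, 2023), kernel ridge regression (Misiakiewicz and Saeed, 2024), ensembles (Bellec et al., 2025), iterative algorithms (Patil et al., 2024; Tan and Bellec, 2026) and polynomial spectral filters (Lu et al., 2026). Stark and Dörnemann (2026) give a uniform rate for ridge GCV. Each analysis uses the form of the method. The general theory of cross-validation instead assumes stability (Kearns and Ron, 1999; Bousquet and Elisseeff, 2002; Lei, 2025).

**Error Estimation for General Rules.** The closest work is that of Gastpar et al. (2024a,b), who ask which algorithms have a population loss that can be estimated from the training sample. They show that stability is sufficient, and they prove impossibility results for noiseless classification. Luo and Barber (2024) prove hardness of black-box inference for a different target, the error averaged over training sets.

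On the positive side, Oliveira et al. (2024) estimate without bias the risk of any rule in the normal means problem, at a raised noise level. Garg et al. (2021) add randomly labeled points to the training set and obtain upper bounds on the error of certain classifiers. Jiang et al. (2022) estimate error from the disagreement of refits on unlabeled data, under a calibration assumption. To our knowledge, no consistent estimator was known for the error of an arbitrary full-sample fit.

**Our Work.** We draw on three existing ideas.

*Sample amplification.* Hiding a few artificial observations among real ones is due to Axelrod et al. (2020, 2024). Lemma 5.1 is a result of their type.

*Boosting.* Our update and its potential function are standard in regularity lemmas and multiaccuracy (Trevisan et al., 2009; Hébert-Johnson et al., 2018). The new step is to run the update backward along a stationary chain. This controls the original fit, for which no validation labels exist.

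*Coding near capacity.* Our lower bounds exploit the window of width $\sqrt n$ familiar from finite-blocklength coding (Polyanskiy et al., 2010).

## 3 PROBLEM SETUP

We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, from a law $P$ on $\mathcal X\times\mathbb R$ that belongs to a known class $\mathcal P$. We also observe $m$ independent draws from the feature distribution $P_X$. If $P_X$ is known, these can be simulated, and we write $m=\infty$. All objects may depend on $n$. Matrix norms without a subscript are operator norms, and $C$ denotes a constant that may change from line to line.

**Rules and Prediction Error.** A rule is any measurable, possibly randomized, map from $n$ labeled pairs to a predictor $\mathcal X\to\mathbb R$. We are given $M$ rules, with fits $\widehat f_1,\dots,\widehat f_M$ on the training data. Their prediction errors are
$$\mathrm{err}(j)=\mathbb E_0\big(y_0-\widehat f_j(x_0)\big)^2,$$
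where $\mathbb E_0$ integrates over a fresh pair $(x_0,y_0)\sim P$ only.

Let $\mathrm{clip}(u)=\max\{-1,\min\{1,u\}\}$. For a level $B>0$, put $\bar y=\mathrm{clip}(y/B)$ and $g_{0,j}=\mathrm{clip}(\widehat f_j/B)$. The clipped error is
$$\mathrm{err}_B(j)=B^2\,\mathbb E_0\big(\bar y_0-g_{0,j}(x_0)\big)^2.$$
Clipping is a contraction, and it acts only when $\max\{|y_0|,|\widehat f_j(x_0)|\}>B$. Hence
$$0\le \mathrm{err}(j)-\mathrm{err}_B(j)\le 4B^{-2}\,\mathbb E_0\big[y_0^4+\widehat f_j(x_0)^4\big].\tag{1}$$

**Refill Steps.** A refill step takes $N-1$ labeled pairs and one unlabeled feature, and returns $N$ labeled pairs without using $P$. We consider two such steps.

- *Shuffling.* Give the feature a label drawn from a fixed law $\nu$, and insert the pair at a uniformly random position.
- *Rotation* (for $\mathcal X=\mathbb R^p$). Give the feature an $\mathcal N(0,1)$ label and append the pair. Then multiply the $N\times(p+1)$ data matrix on the left by a Haar orthogonal matrix.

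Throughout, $\delta_n\ge n^{-1/2}$ denotes a known bound on the total variation distance between $P^{\otimes N}$ and the law of the output, when the input has law $P^{\otimes(N-1)}\otimes P_X$. The bound must hold for all $P\in\mathcal P$ and $n/2\le N\le n$.

**Chained Cross-Validation.** Fix $B>0$, a threshold $\tau\ge0$, and integers $T\ge1$ and $1\le k\le n/2$. Let $D_0$ be the training data, and draw $J$ uniformly from $\{0,\dots,T-1\}$.

1. *Forward pass.* For $t=1,\dots,J$, let $V_t$ be the last $k$ pairs of $D_{t-1}$. Remove them and apply $k$ refill steps, with fresh unlabeled features, to obtain $D_t$. Run each rule $j$ on $D_t$, with fresh internal randomness. Divide its fit by $B$ and clip to obtain $g_{t,j}$.

2. *Backward pass.* Start from $\mu\equiv0$. For $t=J,\dots,1$, compute
$$\widehat r_j=\frac1k\sum_{(x,y)\in V_t}\big(\bar y-\mu(x)\big)g_{t,j}(x).$$
Let $j^\star$ be the first index maximizing $|\widehat r_j|$, and update
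$$\mu\leftarrow\mathrm{clip}(\mu+s\,g_{t,j^\star}),\qquad s=\mathrm{sign}(\widehat r_{j^\star})\big(|\widehat r_{j^\star}|-\tau\big)_+.\tag{2}$$

3. *Evaluation.* With $k$ further unlabeled features $\tilde x_i$, return
$$\mathrm{ccv}(j)=B^2\Big[\frac1n\sum_{i=1}^n\bar y_i^2+\frac1k\sum_{i=1}^k\big(g_{0,j}^2-2g_{0,j}\,\mu\big)(\tilde x_i)\Big].\tag{3}$$

The procedure uses fewer than $T$ refits of each rule and at most $Tk$ unlabeled features. It leaves the original fits unchanged.

**Goal of This Paper.** We call an estimator *uniformly consistent* if its largest deviation from $\mathrm{err}(j)$ over $j\le M$ tends to zero in probability, uniformly over $\mathcal P$. A *selector* is a possibly randomized index $\widehat j$ computed from the labeled and unlabeled data. Its *regret* is $\mathrm{err}(\widehat j)-\min_j\mathrm{err}(j)$. We call the selector *optimal* if its regret tends to zero in the same sense. We want to know when such estimators and selectors exist for all collections of rules.

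## 4 MAIN RESULTS

Section 4.1 gives the assumptions, Section 4.2 the guarantees for CCV, and Section 4.3 the matching lower bounds.

### 4.1 Assumptions

The first two assumptions are alternatives. Either one makes $\delta_n$ small.

**Assumption 1** (Noisy labels)**.** There is a known law $\nu$ that has a density $L(x,\cdot)$ with respect to the conditional law of $y$ given $x$. The variables $L(x,y)$ are uniformly integrable over $P\in\mathcal P$ and $n$.

This places no condition on the features. For binary labels with $\mathbb P(y=1\mid x)\ge c>0$, let $\nu$ be the point mass at $1$, so that $L\le1/c$.

It also holds when $y=f(x)+\varepsilon$, where $\mathbb Ef(x)^2$ is bounded and $\varepsilon$ is independent noise whose density is uniformly bounded below on each compact set. Indeed, with $\nu$ uniform on $[-1,1]$, for each $u$ we have $\mathbb E[L1\{L>t\}]\le\mathbb P(|f(x)|>u)$ once $t$ is large. For such noise this includes the model of Patil et al. (2021), and $f$ need not be linear.

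**Assumption 2** (Gaussian linear model)**.** For a fixed $K\ge2$, the class $\mathcal P$ consists of all laws with $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $y=x^T\beta_0+\varepsilon$. Here $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, $\|\beta_0\|_2\le K$, and both $\sigma$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

By Lemma 5.1 below, shuffling gives $\delta_n\to0$ under Assumption 1, and $\delta_n=O(n^{-1/2})$ if $\mathbb EL^2$ is bounded. Rotation gives $\delta_n=O(n^{-1/2})$ under Assumption 2, for any $p$.

The last assumption serves only to remove the clipping.

**Assumption 3** (Moments)**.** $\mathbb E_0y_0^4$ and $\max_j\mathbb E_0\widehat f_j(x_0)^4$ are bounded by a constant.

A *bounded linear rule* is one that always returns $x\mapsto x^T\widehat\beta$ with $\|\widehat\beta\|_2\le K$. The vector $\widehat\beta$ may depend on the data in any way. Under Assumption 2, such rules satisfy Assumption 3.

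### 4.2 CCV Versus Prediction Error

**Theorem 4.1** (CCV is accurate for all rules)**.** *There is an absolute constant $C$ such that, for every $P\in\mathcal P$ and every collection of $M$ rules,*
$$\mathbb E\Big(\max_{j\le M}\frac{|\mathrm{ccv}(j)-\mathrm{err}_B(j)|}{B^2}-6\tau\Big)_+^2\le C\Big(\frac1T+k\delta_n+\frac Mk e^{-k\tau^2/8}\Big).\tag{4}$$
*In particular, if $\tau^2=8\log(2M)/k$, then*
$$\mathbb E\max_{j\le M}\big(\mathrm{ccv}(j)-\mathrm{err}_B(j)\big)^2\le CB^4\Big(\frac1T+k\delta_n+\frac{\log(2M)}k\Big).\tag{5}$$

For one rule and $\delta_n=O(n^{-1/2})$, the choice $T\asymp k\asymp n^{1/4}$ gives mean squared error $O(B^4n^{-1/4})$. For a fixed target accuracy, the numbers of refits and of unlabeled features need not grow with $n$.

**Corollary 4.2** (Uniform consistency and optimal tuning)**.** *Suppose Assumption 3 holds.*

*(a) If $\log(2M)=o(\min\{m,1/\delta_n\})$, then CCV with suitable parameters is uniformly consistent, and its minimizer is an optimal selector.*

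*(b) If $\delta_n=O(n^{-1/2})$ and $m=\infty$, then for each $\epsilon>0$, CCV with suitable parameters satisfies*
$$\mathbb P\Big(\max_{j\le M}|\mathrm{ccv}(j)-\mathrm{err}(j)|>\epsilon\Big)\le C_\epsilon\frac{\log(Mn)}{\sqrt n}.$$

Under Assumption 1 or 2, any single rule is thus covered as soon as $m\to\infty$. A continuous tuning path is covered by passing to a finite net of its fits. The net may depend on the data, because its elements are themselves rules.

**Other Losses.** Suppose a loss can be written as $\langle\phi(\widehat y),\psi(y)\rangle$, with $\phi$ and $\psi$ in the unit ball of a Hilbert space. Replace $\bar y$ by $\psi(y)$, the clipped fits by $\phi\circ\widehat f$, and clipping by projection onto the ball. The proof of Theorem 4.1 then applies to the average of $\langle g_{0,j},\mu\rangle$ over the $\tilde x_i$. Up to scaling, this covers every bounded loss on a finite label set.

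**Role of Noise.** Some condition like Assumption 1 or 2 is needed, as a parity example in the spirit of Gastpar et al. (2024a) shows. Let $x$ and an unknown $\theta$ be uniform on $\{0,1\}^n$, and let $y=(-1)^{\theta^Tx}$. With probability bounded away from zero, exactly two values of $\theta$ fit the sample. A rule that picks one of them has error $0$ or $2$ with equal posterior probability, even though $P_X$ is known.

### 4.3 CCV Versus All Other Estimators

The next theorem applies to every selector, including one designed with full knowledge of the rules and with unlimited computation.

**Theorem 4.3** (Two obstructions)**.** *Suppose Assumption 2 holds and $p/n\to\gamma\in(0,\infty)$.*

*(a) There are $c,\epsilon>0$ with the following property. For all large $n$, all $M\ge2$ and any $m$, there are $M$ bounded linear rules for which every selector has*
$$\mathbb P(\text{regret}\ge\epsilon)\ge c\min\{1,\log M/\sqrt n\}$$
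*under some $P\in\mathcal P$ with $\Sigma=I$ and $\sigma=1$.*

*(b) For all $\kappa,\eta\in(0,1/2]$ there is $\epsilon>0$ with the following property. For all large $n$, and all $M\ge2$ and $m$ with $\kappa m\le\log M\le\sqrt n/2$, there are $M$ bounded linear rules for which every selector has*
$$\mathbb P(\text{regret}\ge\epsilon)\ge1/120$$
*under some $P\in\mathcal P$ with $\beta_0=0$, $\sigma=1$ and $\|\Sigma-I\|\le\eta$. These rules are functions of $\widehat\Sigma=n^{-1}\sum_ix_ix_i^T$ alone.*

By part (a), the failure probability in Corollary 4.2(b) has the optimal order for small $\epsilon$ when $n\le M\le e^{\sqrt n}$. Together, the upper and lower bounds give two exact characterizations.

**Corollary 4.4** (Exact thresholds)**.** *Suppose Assumption 2 holds and $p/n\to\gamma\in(0,\infty)$.*

*(a) For any sequences $M\ge2$ and $m$, the following are equivalent:*

1. *$\log M=o(\min\{m,\sqrt n\})$;*
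2. *every collection of $M$ bounded linear rules has a uniformly consistent error estimator;*
3. *every such collection has an optimal selector.*

*(b) Let $m=0$, and restrict $\mathcal P$ to $\|\Sigma-I\|\le\eta_n$. Every bounded linear rule has a uniformly consistent error estimator if and only if $\eta_n\to0$.*

In both parts, CCV attains the positive side. In part (b) it uses simulated features, so it needs only the training data, as GCV does. The identity matrix there stands for a guess of the covariance by which the features have been whitened.

The rules in Theorem 4.3(b) have error $1+\widehat\beta^T\Sigma\widehat\beta$. Taking $m=0$ and $M=2$ therefore gives the fourth claim of the introduction.

## 5 PROOF OUTLINES

Here we state the three lemmas behind the results and explain their roles. The supplement contains all proofs in full.

### 5.1 CCV Versus Prediction Error

The first step shows that a refilled data set has nearly the law of a real one.

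**Lemma 5.1** (Refill accuracy)**.** *(a) Under Assumption 1, the total variation error of shuffling tends to zero uniformly over $\mathcal P$ as $N\to\infty$. It is at most $\frac12(\mathbb EL^2/N)^{1/2}$.*

*(b) Under Assumption 2, give the rotation step a feature drawn from $\mathcal N(0,\Sigma_0)$, where $\Sigma_0\succ0$. Let $H=\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}-I$, and suppose $\|H\|\le1$. The total variation error is at most $C(1+\|H\|_F)/\sqrt N$, where $C$ depends only on $K$.*

For a real unlabeled feature, $H=0$. The second step shows that $\mu$ can replace the test labels. Define
$$\rho(\mu)=\max_{j\le M}\Big|\mathbb E_0\big[(\bar y_0-\mu(x_0))\,g_{0,j}(x_0)\big]\Big|.$$

**Lemma 5.2** (The residual is nearly orthogonal to the original fits)**.** *The output $\mu$ of the backward pass satisfies*
$$\mathbb E\big(\rho(\mu)-2\tau\big)_+^2\le\frac4T+16k\delta_n+\frac{160M}ke^{-k\tau^2/8}.$$

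To see why, imagine continuing the backward pass to $t=0$ with a fresh labeled sample. If $\rho(\mu)$ were large, this extra update would substantially lower the prediction error of $\mu$. By stationarity, an extra update at the near end of the chain has almost the same effect in distribution as an extra update at the far end. The gains from lengthening the chain telescope, so their average is at most $1/T$.

Theorem 4.1 follows from Lemma 5.2 and Hoeffding's inequality.

### 5.2 CCV Versus All Other Estimators

Both lower bounds use a regression problem at the edge of solvability. Let $\theta$ be uniform on a finite set $\mathcal C\subset\mathbb R^d$, and observe $W$ and
$$v=aW\theta+\xi,\tag{6}$$
where $W\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ have independent standard normal entries. Let $\pi$ be the posterior distribution of $\theta$. Let $q=\pi(\theta)$ be the posterior weight of the true value, and put $\Lambda=\log\{q/(1-q)\}$.

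**Lemma 5.3** (A critical code)**.** *Fix $\alpha\in(0,10^{-3}]$ and let $d=\lfloor\alpha n\rfloor$. There is $c>0$ such that, for all large $n$, one can choose*

- *a set $\mathcal C\subset\{\pm d^{-1/2}\}^d$ whose distinct elements have inner products at most $1/2$,*
- *an amplitude $a>0$ with $\alpha/20\le a^2\le2\alpha$, and*
- *a function $h(W)\in[0,1]$ with $\mathbb Eh(W)\ge3/4$,*

*so that every interval $I\subset[-\sqrt n,\sqrt n]$ satisfies*
$$\mathbb P(\Lambda\in I\mid W)\ge c\,h(W)\,|I|/\sqrt n.$$

For Theorem 4.3(a), the signal is a codeword, and the rules list the most probable codewords. With probability at least of order $\log M/\sqrt n$, the truth is on the list but cannot be identified.

For Theorem 4.3(b), we place $n^{3/4}$ copies of (6) inside the covariance matrix. An ambiguity that is rare in one copy now occurs in many of them, and the rules search for those copies.

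## 6 DISCUSSION

Stability explains why ordinary cross-validation works, but it is not necessary for prediction error to be estimable. With noisy labels and a few unlabeled features, one procedure handles every rule. In proportional Gaussian regression, it does so for as many rules as any procedure can.

The results also clarify what is special about ridge regression. GCV needs no outside information about $\Sigma$, and Corollary 4.4(b) shows that this property does not extend to all rules.

We have not determined the best mean squared error for a single worst-case rule. For bounded labels and predictions with $\mathbb EL^2$ bounded, (5) gives $O(n^{-1/4})$. Our lower bound, in the Gaussian model, gives only order $n^{-1/2}$. We have also made no attempt to optimize constants or to test CCV numerically, and estimators tailored to a method can converge faster. It would be useful to have a version that keeps the guarantee for all rules and attains the faster rates for stable ones.

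## SUPPLEMENT

Besides standard inequalities, we use two published results.

- For all large $d$, there is a binary linear code of length $d$, dimension $\lfloor d/6\rfloor$ and minimum distance at least $d/4$ (Varshamov, 1957).
- Consider an $n\times d$ matrix with i.i.d. standard normal or random sign entries, where $d/n\to\alpha\in(0,1]$. Its extreme singular values, divided by $\sqrt n$, converge in probability to $1\pm\sqrt\alpha$ (Bai and Yin, 1993).

### S.1 Proof of Lemma 5.1

**(a)** The output has density $N^{-1}\sum_iL(x_i,y_i)$ with respect to $P^{\otimes N}$. The error therefore equals $\frac12\mathbb E|N^{-1}\sum_iL_i-1|$, which is at most $\frac12(\mathbb EL^2/N)^{1/2}$. Splitting $L$ at a level $t$ also bounds it by $\frac12\sqrt{t/N}+\mathbb E[L1\{L>t\}]$. Let $N\to\infty$ and then $t\to\infty$.

**(b)** Apply the invertible map $(x,y)\mapsto(\Sigma^{-1/2}x,(y-x^T\beta_0)/\sigma)$ to every row. This commutes with left multiplication of the data matrix. The real rows become standard normal. The added row has covariance $I+A$, where $\|A\|\le C$ and the leading $p\times p$ block of $A$ is $H$. Thus $\|A\|_F\le\|H\|_F+C$, and by interlacing at most one eigenvalue of $A$ exceeds $1$.

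Rotate the columns so that $A=\mathrm{diag}(e_i)$, with $e_i>-1$. Let $u$ be the last column of the Haar matrix. Given $u$, the output has independent columns with laws $\mathcal N(0,I+e_iuu^T)$. If some $e_i$ exceeds $1$, represent that column as $\mathcal N(wu,I)$ with $w\sim\mathcal N(0,e_i)$, and condition on $w$. Otherwise put $w=0$.

Let $u'$ be an independent copy of $u$, and put $z=u^Tu'$ and $F=\lceil\|A\|_F^2\rceil$. Gaussian integration shows that the $\chi^2$ divergence from the standard normal matrix law satisfies
$$1+\chi^2=\mathbb E\Big[e^{w^2z}\prod_{e_i\le1}(1-e_i^2z^2)^{-1/2}\Big]\le\big(\mathbb Ee^{2w^2z}\big)^{1/2}\big(\mathbb E(1-z^2)^{-F}\big)^{1/2}.$$
The inequality uses $1-e^2z^2\ge(1-z^2)^{e^2}$ for $|e|\le1$, followed by Cauchy–Schwarz.

The variable $z$ is distributed as one coordinate of a uniform unit vector, so $\mathbb Ee^{2w^2z}\le e^{2w^4/N}$. Also $1-z^2\sim\mathrm{Beta}((N-1)/2,1/2)$, so for $F\le N/8$,
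$$\mathbb E(1-z^2)^{-F}=\prod_{i=1}^F\Big(1+\frac1{N-1-2i}\Big)\le e^{2F/N}.$$
Given $w$, the total variation distance is therefore at most $C\{(w^4+F)/N\}^{1/2}$. This bound holds trivially when $w^4+F>N/8$. Averaging over $w$ and using $\mathbb Ew^2\le C$ proves the claim. ∎

### S.2 Proof of Lemma 5.2

**Stationarity.** For the analysis only, let $V_0\sim P^{\otimes k}$ be independent of everything else, and continue the forward pass indefinitely. The states $S_t=(V_t,D_t,(g_{t,j})_j)$, $t\ge0$, form a time-homogeneous Markov chain that is independent of $J$.

The pair $(V_0,D_0)$ has law $P^{\otimes k}\otimes P^{\otimes n}$. The block $V_1$ has law $P^{\otimes k}$ and is independent of $D_1$. By the triangle and data-processing inequalities, the law of $D_1$ is within $k\delta_n$ of $P^{\otimes n}$. Applying the same transition kernels to both starting laws gives
$$d_{\mathrm{TV}}\big((S_1,S_2,\dots),(S_0,S_1,\dots)\big)\le k\delta_n.\tag{7}$$

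Let $\mu_{a:b}$ be the result of applying (2) for $t=b,b-1,\dots,a$, starting from zero. Set $\mu_{a:a-1}=0$. The backward pass returns $\mu_{1:J}$. Define
$$\Phi(\mu)=\mathbb E_0(\bar y_0-\mu(x_0))^2\in[0,4].$$
For fixed $i\ge0$, $\mu_{1:i}$ is the same function of $(S_1,\dots,S_i)$ as $\mu_{0:i-1}$ is of $(S_0,\dots,S_{i-1})$. Hence (7) gives
$$\mathbb E\Phi(\mu_{1:i})\le\mathbb E\Phi(\mu_{0:i-1})+4k\delta_n.\tag{8}$$

**One update.** Consider the update at $t=0$, which takes $\mu=\mu_{1:i}$ to $\mu_{0:i}$. Let
$$r_j=\mathbb E_0[(\bar y_0-\mu(x_0))g_{0,j}(x_0)],\qquad\zeta=\max_j|\widehat r_j-r_j|,\qquad e=(\zeta-\tau)_+.$$
Clipping cannot increase $\Phi$. Moreover $|g_{0,j}|\le1$ and $sr_{j^\star}\ge|s|(|s|+\tau-\zeta)$. Therefore
$$\Phi(\mu_{1:i})-\Phi(\mu_{0:i})\ge2sr_{j^\star}-s^2\ge s^2-2|s|e\ge s^2/2-2e^2.$$
We also have $\rho(\mu)\le|\widehat r_{j^\star}|+\zeta\le|s|+2\tau+e$. Combining the two bounds,
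$$\big(\rho(\mu_{1:i})-2\tau\big)_+^2\le4\big[\Phi(\mu_{1:i})-\Phi(\mu_{0:i})\big]+10e^2.\tag{9}$$

The block $V_0$ is independent of the pair $(\mu_{1:i},(g_{0,j})_j)$, and the summands of $\widehat r_j$ lie in an interval of length $4$. Hoeffding's inequality gives $\mathbb P(\zeta>u)\le2Me^{-ku^2/8}$. Thus
$$\mathbb Ee^2\le\int_0^\infty2u\cdot2Me^{-k(\tau+u)^2/8}\,du\le\frac{16M}ke^{-k\tau^2/8}.\tag{10}$$

**Telescoping.** Take expectations in (9), insert (8) and (10), and average over $i=0,\dots,T-1$. The differences $\mathbb E\Phi(\mu_{0:i-1})-\mathbb E\Phi(\mu_{0:i})$ sum to at most $\Phi(0)\le1$. This gives the stated bound. ∎

### S.3 Proofs of Theorem 4.1 and Corollary 4.2

**Theorem 4.1.** Let $\zeta'$ be the absolute deviation of the first average in (3) from its mean. Let $\zeta''$ be the largest absolute deviation, over $j$, of the second average from its mean given $\mu$ and the original fits. Expanding the square in $\mathrm{err}_B(j)$ gives
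$$\max_j|\mathrm{ccv}(j)-\mathrm{err}_B(j)|/B^2\le2\rho(\mu)+\zeta'+\zeta''.\tag{11}$$
The summands lie in $[0,1]$ and $[-1,3]$, respectively, and $n\ge k$. So the bound in (10) also holds for $(\zeta'-\tau)_+$ and $(\zeta''-\tau)_+$. Subtracting $6\tau$ in (11) and applying Lemma 5.2 yields (4). Inequality (5) follows from $u^2\le2(u-6\tau)_+^2+72\tau^2$ for $u\ge0$. ∎

**Corollary 4.2(a).** Put $\epsilon_n=\log(2M)\max\{1/m,\delta_n\}$, which tends to zero. Choose
$$T=\lceil\epsilon_n^{-1/3}\rceil,\qquad k=\lceil T\log(2M)\rceil,\qquad B=T^{1/8}.$$
Then $k\delta_n=O(T^{-2})$, and for large $n$ we have $Tk\le m$ and $k\le n/2$. By (5) and (1),
$$\mathbb E\max_j(\mathrm{ccv}(j)-\mathrm{err}(j))^2=O(T^{-1/2}).$$
The regret of the minimizer of CCV is at most twice the largest estimation error. ∎

**Corollary 4.2(b).** Choose a constant $B$ that makes (1) at most $\epsilon/2$. Set $\tau=\epsilon/(14B^2)$, $T=\lceil\sqrt n\rceil$ and $k=\lceil8\log(Mn)/\tau^2\rceil$. If $k>n/2$, the claimed bound is trivial for large $C_\epsilon$. Otherwise, an error above $\epsilon$ forces the positive part in (4) to exceed $\tau$, and Markov's inequality finishes the proof. ∎

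### S.4 Proof of Lemma 5.3

**The code.** Let $\mathcal C$ be the image of Varshamov's code under $0\mapsto d^{-1/2}$, $1\mapsto-d^{-1/2}$. For distinct codewords, $\Delta=\theta-\theta'$ satisfies $1\le\|\Delta\|_2^2\le4$ and $\theta^T\Delta\ge1/2$. Bayes' formula gives
$$\Lambda=-\log\sum_{\theta'\ne\theta}\exp\big(-a\,\xi^TW\Delta-a^2\|W\Delta\|_2^2/2\big).\tag{12}$$
Since the code is linear, coordinate sign changes act transitively on $\mathcal C$. They also preserve the law of $W$. Hence the law of $\Lambda$ given $\theta$ does not depend on $\theta$.

**The amplitude.** The mutual information between $\theta$ and $(W,v)$ is at most $na^2/2$, while $\log|\mathcal C|\sim\alpha n(\log2)/6$. If $\Lambda>0$, the posterior mode is correct. At $a^2=\alpha/20$, Fano's inequality therefore gives $\mathbb P(\Lambda>0)\le0.22+o(1)$.

At $a^2=2\alpha$, subadditivity of the square root gives
$$\mathbb P(\Lambda\le0)\le\mathbb Ee^{-\Lambda/2}\le\sum_{\theta'\ne\theta}\mathbb Ee^{-a^2\|W\Delta\|_2^2/8}\le|\mathcal C|(1+a^2/4)^{-n/2}\to0.$$
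For $a>0$, $\Lambda$ is a nonconstant real-analytic function of $(W,\xi)$, so it has no atoms. It follows that $\mathbb P(\Lambda>0)$ is continuous in $a$. Choose $a$ between the two values above so that this probability equals $1/2$.

**Concentration.** Fix $\theta$. The convex set $\{\|W\|\le2\sqrt n,\ \|\xi\|_2\le2\sqrt n\}$ has probability tending to one. On it, each exponent in (12) has gradient of norm at most $4\sqrt n$ in $\xi$ and at most $12\sqrt n$ in $W$. So on this set $\Lambda$ agrees with a globally $13\sqrt n$-Lipschitz function.

By the Gaussian Poincaré and Chebyshev inequalities, $\Lambda$ lies within $50\sqrt n$ of some constant with probability at least $0.9$, for large $n$. Since zero is a median, $\mathbb P(|\Lambda|\le100\sqrt n)\ge0.9$.

**Spreading.** Write $\xi=\xi^\perp+gu$, where $u=W\theta/\|W\theta\|_2$ and $\xi^\perp\perp u$. Then $g$ is standard normal and independent of $(W,\theta,\xi^\perp)$.

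With probability tending to one, $\|W^TW/n-I\|\le1/8$. On that event, $\theta^TW^TW\Delta\ge n/4$ for all $\theta'\ne\theta$. The derivative $\partial\Lambda/\partial g$ is a weighted average of the numbers $au^TW\Delta$, so
$$a\sqrt n/5\le\partial\Lambda/\partial g\le3\sqrt n\qquad\text{for all }g.\tag{13}$$

Let $\Lambda^0$ be the value of $\Lambda$ at $g=0$, and define
$$G=\big\{\|W^TW/n-I\|\le1/8,\ |\Lambda^0|\le109\sqrt n\big\}.$$
The concentration bound, (13) and $\mathbb P(|g|\le3)>0.99$ show that $\mathbb P(G)\ge3/4$ for large $n$. The event $G$ does not involve $g$.

On $G$, the values of $g$ for which $\Lambda\in I$ form an interval of length at least $|I|/(3\sqrt n)$ inside $[-550/a,550/a]$. The normal density there is bounded below by a positive constant depending only on $\alpha$. The lemma follows with $h(W)=\mathbb P(G\mid W)$. ∎

### S.5 Proof of Theorem 4.3

In both parts we bound the failure probability averaged over a prior.

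**(a)** Apply Lemma 5.3 with $\alpha=\min\{\gamma/2,10^{-3}\}$. Take $\Sigma=I$, $\sigma=1$ and $\beta_0=(a\theta,0)$. The first $d$ columns of the design and the response follow (6). The remaining columns and the unlabeled features carry no information about $\theta$.

For $j<M$, let rule $j$ return $(\frac32a\theta_{(j)},0)$, where $\theta_{(j)}$ is the $j$th most probable codeword under $\pi$. It returns zero if $j>|\mathcal C|$. Let rule $M$ return zero. The error minus one equals $a^2/4$ for the true codeword, equals $a^2$ for zero, and is at least $7a^2/4$ for a false codeword. So the regret is at least $\epsilon=3\alpha/80$ in either of two cases: the selector picks a false codeword, or it picks zero while the truth is listed.

Let $\omega$ be the total posterior mass of the codewords with weight in $(1/M,3/4]$. All of these are listed. Given the data, the three possible choices fare as follows.

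- Zero fails with probability at least $\omega$.
- A codeword of weight above $3/4$ fails with probability at least $\omega$.
- Any other codeword fails with probability at least $1/4$.

The failure probability is therefore at least
$$\tfrac14\mathbb E\omega=\tfrac14\mathbb P\big(-\log(M-1)<\Lambda\le\log3\big).$$
The part of this interval inside $[-\sqrt n,\sqrt n]$ has length at least $\min\{\log M,\sqrt n\}$. Lemma 5.3 completes the proof. ∎

**(b)** Choose $\alpha\le\min\{\gamma/2,10^{-3}\}$ so small that $a^2\le2\alpha$ implies
$$6a+9a^2\le\eta\qquad\text{and}\qquad(1-8a^2)^{-1/2}\le e^{\kappa/2}.\tag{14}$$
Take $\mathcal C$, $a$ and $h$ from Lemma 5.3, and put $\ell=\lceil n^{3/4}\rceil$. For large $n$, $\ell\le d$ and $d+\ell\le p$.

*The prior.* Given diagonal sign matrices $R_1,\dots,R_\ell$, draw $\theta_b$ uniformly from $R_b\mathcal C$, independently over $b\le\ell$. Let $\Theta$ have rows $\theta_b^T$. If the $R_b$ are uniformly random, then $\sqrt d\,\Theta$ has i.i.d. sign entries, so $\mathbb P(\|\Theta\|\le3)\to1$. By averaging, we can fix the $R_b$ so that this limit still holds.

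Let the features be
$$x=(w,\ a\Theta w+w',\ w''),$$
where $w\in\mathbb R^d$, $w'\in\mathbb R^\ell$ and $w''\in\mathbb R^{p-d-\ell}$ are independent standard normal vectors. Let $y$ be an independent standard normal variable. When $\|\Theta\|\le3$, (14) gives $\|\Sigma-I\|\le\eta$.

The training features contain $\ell$ copies of (6) that share the matrix $W$ and are independent given $W$. We call them blocks. The posterior is a product $\bigotimes_b\pi_b$, and it depends on the data only through $\widehat\Sigma$.

*The rules.* Call a pair $(b,\vartheta)$ *eligible* if $1/(4M)\le\pi_b(\vartheta)\le1/(2M)$. Let $\omega_b\in[0,1]$ be the posterior mass of the eligible pairs in block $b$. For large $n$, the corresponding range of $\Lambda$ lies in $[-\sqrt n,\sqrt n]$ and has length at least $\log2$. Lemma 5.3 gives
$$\mathbb E[\omega_b\mid W]\ge c\,(\log2)\,h(WR_b)/\sqrt n.$$

The average of the $h(WR_b)$ lies in $[0,1]$ and has mean at least $3/4$. It is therefore at least $1/2$ with probability at least $1/2$. For such $W$, the conditional mean of $\sum_b\omega_b$ is at least a constant times $n^{1/4}$, and its conditional variance is at most its mean. By Chebyshev's inequality, the event $\mathcal E=\{\sum_b\omega_b\ge1\}$ has probability at least $1/2-o(1)$.

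On $\mathcal E$ there are at least $M$ eligible pairs. Let $(b_j,\vartheta_j)$, $j\le M$, be the first $M$ in a fixed order, and set
$$\widehat\beta_j=(-a\vartheta_j,\ \mathbf e_{b_j},\ 0),$$
where $\mathbf e_b$ is the $b$th basis vector of $\mathbb R^\ell$. Off $\mathcal E$, set $\widehat\beta_j=0$. These are bounded linear rules, and on $\mathcal E$,
$$\mathrm{err}(j)=2+a^2\|\theta_{b_j}-\vartheta_j\|_2^2.$$
This equals $2$ if $\theta_{b_j}=\vartheta_j$, and it is at least $2+a^2$ otherwise.

*Failure of every selector.* Condition on training data in $\mathcal E$ and on the selector's internal randomness. Let $\mathcal S=\{j:\theta_{b_j}=\vartheta_j\}$. The chosen pairs have total weight at most $1/2$, and the blocks are independent. Hence
$$\mathbb P(\mathcal S=\emptyset)\ge1/2,\qquad\mathbb P(\mathcal S=\{j\})\ge1/(8M).$$

Let $Q_0$ and $Q_j$ be the laws of the $m$ unlabeled features given $\mathcal S=\emptyset$ and $\mathcal S=\{j\}$. The corresponding laws of $\Theta$ are products that differ only in block $b_j$. Changing that row by $\Delta$ shifts one unit-variance coordinate of $x$ by $aw^T\Delta$. By joint convexity of the $\chi^2$ divergence and (14),
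$$1+\chi^2(Q_j\,\|\,Q_0)\le\max_{\|\Delta\|_2\le2}\big(\mathbb Ee^{a^2(w^T\Delta)^2}\big)^m=(1-8a^2)^{-m/2}\le e^{\kappa m/2}\le\sqrt M.$$
Two applications of Cauchy–Schwarz give
$$\sum_jQ_j(\widehat j=j)\le M^{1/4}\sum_jQ_0(\widehat j=j)^{1/2}\le M^{3/4}.$$

Consequently, the conditional probability that $\mathcal S=\{j\}$ for some $j\ne\widehat j$ is at least
$$\frac{M-M^{3/4}}{8M}\ge\frac{1-2^{-1/4}}8>0.019.$$
On that event the regret is at least $a^2\ge\alpha/20=:\epsilon$. Multiply by $\mathbb P(\mathcal E)$ and discard the event $\|\Theta\|>3$, whose probability is $o(1)$. For large $n$, the remaining failure probability exceeds $1/120$. ∎

### S.6 Proof of Corollary 4.4

**(a)** Statement 1 implies statement 2 by Lemma 5.1(b) and Corollary 4.2(a). Statement 2 implies statement 3 by minimizing the estimator.

If statement 1 fails, then for some $\kappa\in(0,1/2]$ we have $\log M\ge\kappa\min\{m,\sqrt n\}$ along a subsequence. For each such $n$, either $\log M\ge\kappa\sqrt n$ or $\kappa m\le\log M\le\sqrt n/2$. Theorem 4.3(a) covers the first case and Theorem 4.3(b) covers the second, so statement 3 fails. ∎

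**(b)** Suppose $\eta_n\not\to0$. Apply Theorem 4.3(b) along a subsequence, with $M=2$ and $m=0$. If both rules had uniformly consistent error estimators, comparing the estimates would give an optimal selector. So at least one of them has none.

Now suppose $\eta_n\to0$. Run CCV with simulated $\mathcal N(0,I)$ features in both the rotation steps and the evaluation. Lemma 5.1(b), with $H=\Sigma^{-1}-I$, allows $\delta_n=C(n^{-1/2}+\eta_n)$. Lemma 5.2 applies unchanged.

The only new term in (11) is the difference between the means of $g_{0,1}^2-2g_{0,1}\mu$ under $\mathcal N(0,I)$ and $\mathcal N(0,\Sigma)$. Couple these laws as $z$ and $\Sigma^{1/2}z$. For $B\ge1$, each clipped linear fit changes by at most $K\eta_n$ in $L^2$. Since $|s|\le2$ in (2), $\mu$ changes by at most $2TK\eta_n$. The new term is therefore at most $CT\eta_n$.

Choose $T=k=\lceil\delta_n^{-1/2}\rceil$ and $B=T^{1/8}$. Then the right side of (5), the clipping error (1), and $B^2T\eta_n$ all tend to zero. ∎
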